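\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sol}{sol}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wto}{\rightsquigarrow}

\title{Inference for Single and Multi-Player Performative Prediction:\\ A Short Proof of Normality and Asymptotic Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
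In performative prediction, each deployed model determines the law of the data on which its successor is trained. The main theorem of Zhang, Hou and Zhang states that empirical repeated retraining in a multi-player game is asymptotically normal and semiparametrically efficient. We derive both conclusions from one linear recursion. Driven by sampling noise, the recursion gives the central limit theorem. Driven by a linear tilt of the distribution map, it gives the lower bound. The proof needs no chaining, no Fourier inversion and no tangent-space calculation, and it dispenses with the assumption that the estimators have densities. We state three regularity conditions that the original proof uses implicitly, and show by example that none can be omitted. The same lemmas also give the companion theorem on plug-in Nash equilibria.
\end{abstract}

\section{Introduction}

A prediction is \textit{performative} when acting on it changes the population being predicted \cite{perdomo}. An insurer that reprices its policies, for example, attracts a different pool of customers, and it also changes the pools left to its competitors. If all insurers refit their models on the new data and deploy again, they generate a sequence
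\[
\theta_j=\sol(\theta_{j-1}),
\]
where $\sol(x)$ is the equilibrium of the game whose data distribution is frozen at the response to $x$. When the feedback is weak, the sequence converges to a \textit{performatively stable} point $\theta_{PS}$ \cite{narang}.

With finite samples one computes estimates $\hat\theta_j$ instead, and the error in $\hat\theta_{j-1}$ changes the law of the next sample. Zhang, Hou and Zhang \cite{zhz} found the limit law of $\hat\theta_t$ and showed that no regular procedure improves on it. This paper gives a shorter and more elementary proof of their result.

\subsection{Overview of our results}

\subsubsection{Performative Stability}

Our subject is Theorem 1 of \cite{zhz}, whose formal version consists of Theorems 3 and 5 there.

\begin{theorem}[Stability, informal]\label{thm:inf1}
In a smooth, strongly monotone game with weak feedback and interior iterates, empirical repeated retraining satisfies $\sqrt N(\hat\theta_t-\theta_t)\wto\Ncal(0,\Sigma_t)$. If the domains are compact and $\theta_{t-1}\ne\theta_{PS}$, the limit law of every regular estimator of $\theta_t$ is a convolution of $\Ncal(0,\Sigma_t)$ with another law.
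\end{theorem}

Suppose that a small vector $e_j$ is added to the first-order condition of round $j$, for each $j\le t$. Then $\theta_t$ moves by about $\sum_jA_je_j$, for explicit matrices $A_j$. Sampling produces asymptotically independent $e_j$ with covariances $C_j/N$, so $\Sigma_t=\sum_jA_jC_jA_j^\top$. A suitable tilt of the distribution map with parameter $u$ produces $e_j=C_jA_j^\top u$, so it moves the target by $\Sigma_tu$. Its Fisher information is also $\Sigma_t$, and this gives the lower bound. The table compares the steps with those of \cite{zhz}.

\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{2.4cm}p{6cm}p{5.2cm}}
\hline
Step & In \cite{zhz} & Here\\\hline
Consistency & Uniform law of large numbers and a shell argument & One Wasserstein inequality\\
Linearization & Empirical process theory at a random centre & Second moments on one net at a fixed centre\\
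Joining rounds & Fourier inversion and Gaussian integrals & A linear recursion\\
Sub-model & Normalized sigmoid tilt & Linear tilt with no normalizer\\
Shift of target & Auxiliary missing-data model, influence function, continuity theorem for equilibria & The same recursion\\
Likelihood ratio & Argument adapted from \cite{cutler} & Expansion of $\log(1+v)$\\\hline
\end{tabular}
\end{center}

The formal statements are Theorems \ref{thm:clt} and \ref{thm:conv}. Their whole proof is in Appendices \ref{app:lemmas} and \ref{app:stable}.

\subsubsection{Performative Optimality}

Theorem 2 of \cite{zhz}, formally Theorems 6, 7 and 10 there, concerns a different estimator. It fits a parametric distribution map and solves the fitted game by Monte Carlo.

\begin{theorem}[Optimality, informal]
If its regression step is consistent and the Monte Carlo samples are large, the recalibrated plug-in procedure is asymptotically normal and efficient, both for the distributional parameter and for the plug-in Nash equilibrium.
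\end{theorem}

This follows from the same lemmas. Section \ref{sec:nash} lists the hypotheses, including those that appear in \cite{zhz} only within the proofs. We do not revisit the covariance estimators or the misspecification bound of that paper.

\subsection{Related Work}

\paragraph{Performative prediction}
Repeated retraining was introduced in \cite{perdomo} and extended to games in \cite{narang}. Lemma \ref{lem:compare} is the standard inequality behind their contraction results. The idea of controlling an empirical update through the Wasserstein distance also comes from \cite{perdomo}. Li et al.\ \cite{li} obtained the fixed-round central limit theorem for one player. The later treatment by Gao et al.\ \cite{gao} likewise splits the error into a conditional M-estimation error and an inherited error. It covers one player whose loss is strongly convex for every observation and whose distribution map has bounded scores. Cutler, D\'iaz and Drusvyatskiy \cite{cutler} proved normality and local minimax optimality of averaged stochastic approximation for $\theta_{PS}$. The plug-in approach is due to \cite{lin}, and recalibration to \cite{ji}.

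\paragraph{Asymptotic normality and efficiency}
The tools below have classical origins. Lemma \ref{lem:net} is a Lipschitz variant of Huber's lemma \cite{huber}, which also rests on second moments over a finite subdivision. Bounded linear tilts are standard \cite[Chapter 25]{vdv}, and tilts in the direction of the gradient appear in \cite{duchi,cutler}. Up to scaling, our scores take the same values along the trajectory as those of \cite{zhz}. Lemma \ref{lem:tilt} is a case of H\'ajek's theorem \cite{hajek}, and we prove it by Bickel's analytic continuation argument; see \cite{bkrw}. A convolution theorem for scalar targets in bandit experiments is given in \cite{shen}. Conditioning on the other folds is the usual cross-fitting argument \cite{dml}. Our contribution is the short route from these tools to the theorems of \cite{zhz}, together with the examples in Appendix \ref{app:ex}.

\subsection{Notation and Definitions}

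We write $\wto$ for convergence in law and $\iota$ for $\sqrt{-1}$. Let $H$ be a vector field on a closed convex set $\Theta$. A point $y\in\Theta$ \textit{solves} $H$ if $\langle H(y),y'-y\rangle\ge0$ for all $y'\in\Theta$. At an interior point this means $H(y)=0$. The field is \textit{$\alpha$-strongly monotone} if $\langle H(y)-H(y'),y-y'\rangle\ge\alpha\|y-y'\|^2$ for all $y,y'$, where $\alpha>0$. As in \cite{zhz}, expected losses are taken to exist and to be differentiable under the integral sign.

\section{Preliminaries}

\subsection{Problem Setup}

\paragraph{Multi-player Performative Prediction}
Player $i\in[m]$ has an action set $\Theta_i\subset\R^{d_i}$ and a Euclidean data space $\Zcal_i$, both closed and convex. Put $\Theta=\prod_i\Theta_i\subset\R^d$. When $x\in\Theta$ is deployed, the data $Z=(Z^1,\dots,Z^m)$ have law $\D(x)=\prod_i\D_i(x)$, which has a finite first moment. Given losses $\ell_i(y,z^i)$, set
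\[
G_i(y,z^i)=\nabla_{y^i}\ell_i(y,z^i),\qquad F_i(x,y)=\E_{\D_i(x)}G_i(y,Z^i),
\]
and stack these blocks into vectors $G$ and $F$ in $\R^d$.

\paragraph{Standard Facts}
Besides basic weak convergence theory and the Lindeberg--Feller theorem \cite[Chapter 2]{vdv}, we use the following.
\begin{itemize}
\item[(F1)] A continuous, strongly monotone field on a nonempty closed convex subset of $\R^d$ has exactly one solution \cite{fp}.
\item[(F2)] For laws with finite first moments, $W_1(P,Q)$ is the supremum of $\int\varphi\,d(P-Q)$ over $1$-Lipschitz $\varphi$. It is also the minimum of $\E\|Z-Z'\|$ over couplings. The empirical measure of an i.i.d.\ sample from $P$ converges to $P$ in $W_1$ almost surely \cite{dudley}.
\item[(F3)] If nonnegative integrable variables converge in law to an integrable limit, and their means converge to its mean, then they are uniformly integrable \cite{billingsley}.
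\end{itemize}

\subsection{Performatively Stable Equilibria and Repeated Retraining}

The following is Assumption 1 of \cite{zhz}, with the smoothness constants renamed $\lambda_i$.

\begin{assumption}\label{a:game}
For all $i\in[m]$ and $x,x'\in\Theta$:
\begin{enumerate}
\item (Sensitivity) $W_1(\D_i(x),\D_i(x'))\le\epsilon_i\|x-x'\|$.
\item (Monotonicity) $F(x,\cdot)$ is $\alpha$-strongly monotone.
\item (Smoothness) $G_i(y,z^i)$ is $\lambda_i$-Lipschitz in $z^i$ and in $y^i$.
\item (Compatibility) $\kappa:=\alpha^{-1}(\sum_i\lambda_i^2\epsilon_i^2)^{1/2}<1$.
\end{enumerate}
\end{assumption}

Let $\sol(x)$ be the solution of $F(x,\cdot)$, which exists by (F1) under Assumption \ref{a:clt} below. By (F2), $F$ is $\alpha\kappa$-Lipschitz in $x$. Lemma \ref{lem:compare} then shows that $\sol$ is a $\kappa$-contraction, and we call its fixed point $\theta_{PS}$. Fix $\theta_0\in\Theta$ and a horizon $t$, and put $\theta_j=\sol(\theta_{j-1})$. As in \cite{zhz}, the points $\theta_1,\dots,\theta_t$ are assumed interior, so $F(\theta_{j-1},\theta_j)=0$.

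\section{Stable Equilibria}

\subsection{Empirical Repeated Retraining}

An \textit{algorithm} starts from $\hat\theta_0=\theta_0$. In round $j$, given the past, each player $i$ independently draws $N_j^i$ i.i.d.\ observations $Z_{j,k}^i$ from $\D_i(\hat\theta_{j-1})$. The algorithm then chooses $\hat\theta_j\in\Theta$ as a measurable function of all data so far. Limits are taken as $N\to\infty$ with $N/N_j^i\to\mu_j^i\in(0,\infty)$.

\textit{Empirical repeated retraining} (ERR) chooses an equilibrium of the empirical game of round $j$. We use only its first-order condition: $\hat\theta_j$ solves
\[
\hat G_j(y)=\Big(\frac1{N_j^i}\sum_kG_i(y,Z_{j,k}^i)\Big)_{i\in[m]}.
\]
This field need not be monotone, and any measurable choice of solution is allowed.

\subsection{Consistency and Asymptotic Normality}

\begin{assumption}\label{a:clt}
For all $i\in[m]$ and $j\in[t]$:
\begin{enumerate}
\item (Local Lipschitzness) $G_i(\cdot,z^i)$ is $L_i(z^i)$-Lipschitz on a ball around $\theta_j$, with $\E_{\D_i(\theta_{j-1})}L_i^2<\infty$.
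\item (Second moment) $\E_{\D(\theta_{j-1})}\|G(\theta_j,Z)\|^2<\infty$.
\item (Differentiability) $F(x,\cdot)$ is differentiable for every $x$.
\end{enumerate}
\end{assumption}

These correspond to the first three items of Assumption 3 in \cite{zhz}. Its fourth item asks that the estimators have densities and integrable characteristic functions, and we do not need it.

From the second round on, the data come from $\D(\hat\theta_{j-1})$ rather than $\D(\theta_{j-1})$. Each item must therefore be read as holding stably in the deployed point.

\begin{assumption}[Local reading of Assumption \ref{a:clt}]\label{a:local}
For $2\le j\le t$:
\begin{enumerate}
\item $\E_{\D_i(x)}L_i^2$ is bounded for $x$ near $\theta_{j-1}$.
\item $x\mapsto\E_{\D(x)}\|G(\theta_j,Z)\|^2$ is continuous at $\theta_{j-1}$.
\item $F$ is jointly differentiable at $(\theta_{j-1},\theta_j)$.
\end{enumerate}
\end{assumption}

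\begin{remark}\label{rem:reading}
All three conditions are implicit in \cite{zhz}. That paper does not name the law in its Lipschitz moment condition, and applies the condition under $\D(\hat\theta_{j-1})$. It passes to the limit in the conditional covariance. In its Section 3.2.1 it obtains the Jacobian of $\sol$ from the implicit function theorem for $F$. Appendix \ref{app:ex} shows that the central limit theorem becomes false if any one of the three is dropped, even when the density assumption is kept.
\end{remark}

Let $B_j$ and $V_j$ be the derivatives of $F$ in $x$ and in $y$ at $(\theta_{j-1},\theta_j)$, with the convention $B_1=0$. Monotonicity gives $v^\top V_jv\ge\alpha\|v\|^2$, so $V_j$ is invertible. Define
\begin{gather*}
J_j=-V_j^{-1}B_j,\qquad A_j=-J_t\cdots J_{j+1}V_j^{-1},\\
C_j=\diag\big\{\mu_j^i\Cov_{\D_i(\theta_{j-1})}G_i(\theta_j,Z^i):i\in[m]\big\},
\end{gather*}
where an empty product is the identity. For $j\ge2$, expanding $F(x,\sol(x))=0$ shows that $J_j$ is the Jacobian of $\sol$ at $\theta_{j-1}$.

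\begin{theorem}[Consistency and Asymptotic Normality]\label{thm:clt}
Under Assumptions \ref{a:game}--\ref{a:local}, ERR satisfies $\hat\theta_j\to\theta_j$ in probability for all $j\le t$, and
\[
\sqrt N(\hat\theta_t-\theta_t)\wto\Ncal(0,\Sigma_t),\qquad \Sigma_t=\sum_{j=1}^tA_jC_jA_j^\top.
\]
Equivalently, $\Sigma_0=0$ and $\Sigma_j=V_j^{-1}C_jV_j^{-\top}+J_j\Sigma_{j-1}J_j^\top$.
\end{theorem}

The case $N_j^i=N$ is Theorem 3 of \cite{zhz}, with the transposes placed as in its Theorem 5.

\subsection{Efficiency}

The next assumption is Assumption 4 of \cite{zhz}.

\begin{assumption}\label{a:compact}
The sets $\Theta$ and $\Zcal_i$ are compact, the first two $y$-derivatives of $\ell_i$ are continuous on $\Theta\times\Zcal_i$, and $\theta_{t-1}\ne\theta_{PS}$.
\end{assumption}

\begin{remark}
In this setting Assumption \ref{a:local} asks only that the Jacobians of $\sol$ appearing in $\Sigma_t$ exist. Its first two items are automatic. For the third, $\partial_yF$ is jointly continuous, so $F(x,y)=(V_j+o(1))(y-\sol(x))$ as $(x,y)\to(\theta_{j-1},\theta_j)$.
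\end{remark}

Let $\mathscr D$ be the class of distribution maps that satisfy Assumptions \ref{a:game} and \ref{a:clt} for some constants. These are the conditions that \cite{zhz} checks for its sub-model. For a sub-model $\{\D^u\}\subset\mathscr D$ with $\D^0=\D$, let $\theta_j^u$ be the population iterates of $\D^u$ started at $\theta_0$.

\begin{definition}[Regularity]\label{def:reg}
An algorithm is \textit{regular} with limit $\Lcal$ if two conditions hold. First, $\hat\theta_j\to\theta_j$ in probability under $\D$ for $j<t$. Second, for every smooth sub-model and every fixed $h$,
\[
\sqrt N\big(\hat\theta_t-\theta_t^{h/\sqrt N}\big)\wto\Lcal\quad\text{when the algorithm is run on }\D^{h/\sqrt N}.
\]
\end{definition}

The first condition is weaker than the almost sure convergence required in \cite{zhz}. We use the second for only one sub-model, whose densities relative to $\D$ are affine in $u$ with bounded slope.

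\begin{theorem}[Convolution Theorem]\label{thm:conv}
Under Assumptions \ref{a:game}--\ref{a:compact}, the limit $\Lcal$ of any regular algorithm is the law of $W+R$, where $W\sim\Ncal(0,\Sigma_t)$ and $R$ is independent of $W$.
\end{theorem}

The matrix $\Sigma_t$ may be singular. By Theorem \ref{thm:clt}, ERR has this limit with $R=0$. It is therefore efficient whenever it is regular, which is the last assertion of Theorem 1 in \cite{zhz}.

\section{Nash Equilibria}\label{sec:nash}

\subsection{Recalibrated Plug-in}

Here we observe $N$ independent copies of $(\theta,Z)$, where $\theta$ has a known law and $Z\mid\theta\sim\D(\theta)$. Player $i$ also has $\tilde N_i$ independent further draws of $\theta$, with empirical measure $\tilde P$. The target $\beta_i^*$ minimizes $\E r_i(\theta,Z^i;\beta_i)$ over a closed convex set. Write $g_i(\beta_i)=\nabla_{\beta_i}r_i(\theta,Z^i;\beta_i)$ and $s_i^*(\theta)=\E[g_i(\beta_i^*)\mid\theta]$.

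The procedure of \cite{zhz} splits the data into three folds with sizes of order $N$. For a fold $I$, the other two folds supply an empirical risk minimizer $\tilde\beta_i$ and a regression estimate $\hat s_i(\theta)$. Using the empirical measure $P_I$ and sample covariances on $I$, set
\begin{gather*}
\hat M_i=\widehat{\Cov}\big(g_i(\tilde\beta_i),\hat s_i\big)\,\widehat{\Cov}(\hat s_i)^{-1},\\
\hat\beta_i^I=\arg\min_{\beta_i}\Big\{P_Ir_i(\beta_i)-\frac{\tilde N_i}{N+\tilde N_i}\beta_i^\top\hat M_i(P_I-\tilde P)\hat s_i\Big\},\qquad
\hat\beta_i=\sum_I\frac{|I|}N\hat\beta_i^I.
\end{gather*}

Next let $p_{\beta_i}(\cdot\,;y)$ be the model densities and $q=\prod_iq_i$ a proposal density. Let $\tilde G(y,z,\beta)$ have blocks $\nabla_{y^i}\{\ell_i(y,z^i)p_{\beta_i}(z^i;y)/q_i(z^i)\}$, and put $\Phi(\beta,y)=\E_q\tilde G(y,Z,\beta)$. The plug-in equilibrium $\theta_{PO}^\beta$ is an interior zero of $\Phi(\beta,\cdot)$, and we write $\theta^*=\theta_{PO}^{\beta^*}$. Its estimator $\hat\theta_{PO}$ solves $\hat\Phi$, the average of $\tilde G(\cdot,Z,\hat\beta)$ over $n$ fresh draws from $q$.

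\subsection{Consistency and Asymptotic Normality}

\begin{assumption}\label{a:beta}
Each $r_i$ is $\gamma_i$-strongly convex in $\beta_i$, and $\beta_i^*$ is interior. The gradient $g_i$ is Lipschitz near $\beta_i^*$ with an integrable constant, and is differentiable at $\beta_i^*$. The vectors $g_i(\beta_i^*)$ and $s_i^*$ have finite, positive definite covariances. On each fold, $\|\hat s_i-s_i\|_{L^2}\to0$ in probability, for a fixed $s_i$ with finite, positive definite covariance.
\end{assumption}

\begin{assumption}\label{a:plug}
The map $\beta\mapsto\theta_{PO}^\beta$ has a derivative $J$ at $\beta^*$. The map $\Phi$ is differentiable at $(\beta^*,\theta^*)$, with $\partial_y\Phi$ invertible. For $\beta$ near $\beta^*$, the second moments of $\tilde G(\theta^*,Z,\beta)$ and of the Lipschitz constant of $\tilde G(\cdot,Z,\beta)$ on a fixed ball around $\theta^*$ are bounded. The selected solution $\hat\theta_{PO}$ is consistent for $\theta^*$.
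\end{assumption}

\begin{remark}\label{rem:nash}
These are Assumptions 5 and 6 of \cite{zhz}, without the density condition and read locally as in Remark \ref{rem:reading}. We have added three things on which its proofs rely: interiority of $\beta_i^*$, invertibility of $\Cov(s_i)$, and identification of the solution. For the last, \cite{zhz} reuses an argument that requires the sample field to be $\alpha$-strongly monotone. If $\hat\Phi$ has that property, consistency is immediate, since Lemma \ref{lem:compare} gives $\alpha\|\hat\theta_{PO}-\theta^*\|\le\|\hat\Phi(\theta^*)\|=o_P(1)$.
\end{remark}

Put $H_i=\E\nabla g_i(\beta_i^*)\succeq\gamma_iI$ and $\Psi_i=-H_i^{-1}\{g_i(\beta_i^*)-s_i^*\}$. Let $\Sigma_\beta$ be block diagonal with blocks
\[
\Cov(\Psi_i)=H_i^{-1}\{\Cov g_i(\beta_i^*)-\Cov s_i^*\}H_i^{-1}.
\]

\begin{theorem}\label{thm:nashclt}
Let Assumption \ref{a:beta} hold and $N/\tilde N_i\to0$. Then $\sqrt N(\hat\beta-\beta^*)$ has a centred normal limit, whose covariance is $\Sigma_\beta$ if $s_i=s_i^*$ for all $i$. In that case, if Assumption \ref{a:plug} holds and $N/n\to0$, then $\sqrt N(\hat\theta_{PO}-\theta^*)\wto\Ncal(0,J\Sigma_\beta J^\top)$.
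\end{theorem}

\subsection{Efficiency}

Regularity now means the second condition of Definition \ref{def:reg}, for the targets $\beta^*$ and $\theta^*$. Sub-models must preserve the law of $\theta$ and the conditional independence of the players. They must also preserve the integrability and definiteness conditions at $\beta^*$, which is what \cite{zhz} checks in the proof of its Lemma 1.

\begin{theorem}[Convolution Theorem]\label{thm:nashconv}
Let Assumptions \ref{a:beta} and \ref{a:plug} hold, and let each $g_i(\beta_i^*)$ be bounded. The limit law of any regular estimator of $\beta^*$ has $\Ncal(0,\Sigma_\beta)$ as a convolution factor. That of any regular estimator of $\theta^*$ has $\Ncal(0,J\Sigma_\beta J^\top)$ as a convolution factor.
\end{theorem}

\section{Special Case: Single-player Performative Prediction}

For $m=1$, ERR is repeated empirical risk minimization, and one may take $L_1=\lambda_1$. The first items of Assumptions \ref{a:clt} and \ref{a:local} are then automatic, and Theorem \ref{thm:clt} gives the limit law found in \cite{li}. The locally bounded third moments and continuously differentiable $F$ assumed in \cite{gao} imply the other items. Since our proof of Theorem \ref{thm:clt} does not use $\kappa<1$, it also gives the central limit theorem of \cite{gao} for this procedure, without the bounded-score hypothesis.

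\appendix

\section{Theoretical proofs}

\subsection{Three elementary lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:compare}
Let $y$ solve an $\alpha$-strongly monotone field $H$, and let $y'$ solve any field $H'$ on the same set. Then $\alpha\|y'-y\|\le\|H(y')-H'(y')\|$. In particular, taking $H'=0$, every point $y'$ of the set satisfies $\alpha\|y'-y\|\le\|H(y')\|$.
\end{lemma}

\begin{proof}
Since $\langle H(y),y'-y\rangle\ge0\ge\langle H'(y'),y'-y\rangle$,
\[
\alpha\|y'-y\|^2\le\langle H(y')-H(y),y'-y\rangle\le\langle H(y')-H'(y'),y'-y\rangle.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:net}
Let $P_n$ be the empirical measure of $n$ i.i.d.\ draws from $P$. Let $g(\cdot,z)$ be $L(z)$-Lipschitz on the ball $\|y\|\le r$ in $\R^d$, with $PL^2\le K^2$. Put $f(y)=(P_n-P)\{g(y,\cdot)-g(0,\cdot)\}$. Then
\[
\E\sup_{\|y\|\le r}\frac{\|f(y)\|}{\|y\|+n^{-1/2}}\le K\delta_n,
\]
where the sequence $\delta_n\to0$ depends only on $d$ and $r$.
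\end{lemma}

\begin{proof}
Fix $\eta>0$ and a finite $\eta$-net of the unit sphere. Let $S$ consist of the nonzero points of the ball whose direction is in the net and whose length is a multiple of $\eta n^{-1/2}$. Then $|S|=O(\sqrt n)$.

Given $y$, round its direction to the net and round its length down. This gives $p\in S\cup\{0\}$ with $\|p\|\le\|y\|$ and $\|y-p\|\le\eta(\|y\|+n^{-1/2})$. The supremum is therefore at most
\[
\eta(P_nL+PL)+\max_{p\in S}\frac{\|f(p)\|}{\|p\|}.
\]
Each ratio in the maximum has second moment at most $K^2/n$. Bounding the largest square by the sum of squares, the expectation is at most $K(2\eta+\sqrt{|S|/n})$. Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{lemma}\label{lem:tilt}
For each $N$, let $(\sigma_l)$ be finitely many random vectors, bounded uniformly in $l$ and $N$. Suppose that under laws $\mathbb P_N$,
\[
\Delta_N:=\frac1{\sqrt N}\sum_l\sigma_l\wto\Ncal(0,\Sigma),\qquad\frac1N\sum_l\sigma_l\sigma_l^\top\to\Sigma\ \text{ in probability}.
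\]
Suppose that for each $h$ and all large $N$, the product $\Lambda_N^h=\prod_l(1+h^\top\sigma_l/\sqrt N)$ is the density of a law $\mathbb P_N^h$ relative to $\mathbb P_N$. Let $\Gamma$ be a matrix, and let $T_N$ be statistics such that $T_N-\Gamma\Sigma h\wto\Lcal$ under $\mathbb P_N^h$ for every $h$. Then $\Ncal(0,\Gamma\Sigma\Gamma^\top)$ is a convolution factor of $\Lcal$.
\end{lemma}

\begin{proof}
By tightness, pass to a subsequence along which $(T_N,\Delta_N)\wto(T,\Delta)$ under $\mathbb P_N$. From $\log(1+v)=v-v^2/2+O(|v|^3)$ we get
\[
\Lambda_N^h=\exp\{h^\top\Delta_N-\tfrac12h^\top\Sigma h+o_P(1)\}.
\]
Both $\Lambda_N^h$ and its limit have mean one, so (F3) gives uniform integrability. The characteristic function of $\Lcal$ thus satisfies, for all real $a$ and $h$,
\[
\hat\Lcal(a)=\E\exp\{\iota a^\top(T-\Gamma\Sigma h)+h^\top\Delta-\tfrac12h^\top\Sigma h\}.
\]
Since $\Delta$ is Gaussian, the right side is entire in $h$, and the identity extends to complex $h$. At $h=-\iota\Gamma^\top a$ it reads
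\[
\hat\Lcal(a)=\exp(-\tfrac12a^\top\Gamma\Sigma\Gamma^\top a)\;\E\exp\{\iota a^\top(T-\Gamma\Delta)\}.\qedhere
\]
\end{proof}

\subsection{Stable equilibria}\label{app:stable}

\subsubsection{Proof of Theorem \ref{thm:clt}}

\paragraph{Step 1: Consistency.}
Suppose that $\hat\theta_{j-1}\to\theta_{j-1}$ in probability. Let $\hat\D_j^i$ be the empirical measure of player $i$ in round $j$. Lemma \ref{lem:compare} and (F2) give
\[
\alpha\|\hat\theta_j-\theta_j\|\le\|F(\theta_{j-1},\hat\theta_j)-\hat G_j(\hat\theta_j)\|\le\sum_i\lambda_iW_1\big(\hat\D_j^i,\D_i(\theta_{j-1})\big).
\]
Given the past, couple each $Z_{j,k}^i$ optimally with a draw from $\D_i(\theta_{j-1})$, independently over $k$. The $W_1$ distance between the two empirical measures has conditional mean at most $\epsilon_i\|\hat\theta_{j-1}-\theta_{j-1}\|$. The new draws are i.i.d.\ from a fixed law, so their empirical measure converges to that law by (F2). The right side is therefore $o_P(1)$, and consistency follows by induction.

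\paragraph{Step 2: The noise.}
Put
\[
\xi_j=\sqrt N\{\hat G_j(\theta_j)-F(\hat\theta_{j-1},\theta_j)\}.
\]
We claim that for \emph{any} algorithm that is consistent in the rounds before $t$,
\begin{equation}\label{eq:noise}
(\xi_1,\dots,\xi_t)\wto\Ncal(0,C_1)\otimes\dots\otimes\Ncal(0,C_t).
\end{equation}
For $\xi_1$ this is the ordinary central limit theorem. For $j\ge2$, first suppose that deterministic points $x_N\to\theta_{j-1}$ are deployed. The law of $G(\theta_j,Z)$ under $\D(x_N)$ converges weakly, by sensitivity. Its squared norm is uniformly integrable, by Assumption \ref{a:local}(2) and (F3). The Lindeberg--Feller theorem and the independence of the players give $\xi_j\wto\Ncal(0,C_j)$.

This holds for every such sequence $x_N$, and $\hat\theta_{j-1}\to\theta_{j-1}$ in probability. Hence
\[
\E[e^{\iota a_j^\top\xi_j}\mid\text{past}]\to e^{-a_j^\top C_ja_j/2}
\]
in probability, and in $L^1$ by boundedness. Applying this to $\E\exp(\iota\sum_ja_j^\top\xi_j)$ for $j=t,t-1,\dots,1$ proves \eqref{eq:noise}.

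\paragraph{Step 3: The recursion.}
Let $X_j=\sqrt N(\hat\theta_j-\theta_j)$, so that $X_0=0$. Apply Lemma \ref{lem:net} to each $G_i(\theta_j+\cdot\,,z^i)$, conditionally on the past. By Assumption \ref{a:local}(1) and Step 1, one constant $K$ serves with probability tending to one. Thus
\[
\sqrt N\{\hat G_j(\hat\theta_j)-F(\hat\theta_{j-1},\hat\theta_j)\}=\xi_j+o_P(1+\|X_j\|).
\]
With probability tending to one, $\hat\theta_j$ is interior and $\hat G_j(\hat\theta_j)=0$. Expanding $F$ at its zero $(\theta_{j-1},\theta_j)$ gives
\begin{equation}\label{eq:rec}
B_jX_{j-1}+V_jX_j+\xi_j=o_P(1+\|X_{j-1}\|+\|X_j\|).
\end{equation}
Since $V_j$ is invertible and $\xi_j=O_P(1)$, induction shows that every $X_j$ is $O_P(1)$. So $X_j=J_jX_{j-1}-V_j^{-1}\xi_j+o_P(1)$, and
\begin{equation}\label{eq:solved}
X_t=\sum_{j=1}^tA_j\xi_j+o_P(1).
\end{equation}
The theorem follows from \eqref{eq:noise}.\qed

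\subsubsection{Proof of Theorem \ref{thm:conv}}

\paragraph{Step 1: The sub-model.}
None of $\theta_0,\dots,\theta_{t-1}$ equals $\theta_{PS}$, since otherwise the last one would. By contraction their distances to $\theta_{PS}$ strictly decrease, so these points are distinct. Choose Lipschitz functions $\chi_1,\dots,\chi_t$ on $\Theta$ such that $\chi_j=1$ near $\theta_{j-1}$ and $\chi_j=0$ near the other $t-1$ points. Let $A_j^i$ be the $i$th block column of $A_j$, and define
\begin{gather*}
\psi_i(x,z)=\sum_{j=1}^t\chi_j(x)\,\mu_j^iA_j^i\{G_i(\theta_j,z)-F_i(x,\theta_j)\},\\
\D_i^u(x)(dz)=\{1+u^\top\psi_i(x,z)\}\,\D_i(x)(dz),\qquad u\in\R^d.
\end{gather*}
By Assumptions \ref{a:game} and \ref{a:compact}, $G_i$ and $\psi_i$ are bounded and Lipschitz in both arguments. Also $\psi_i(x,\cdot)$ has mean zero under $\D_i(x)$. So $\D_i^u(x)$ is a probability law for small $u$. The mean field of $\D^u$ is exactly
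\[
F^u(x,y)=F(x,y)+Q(x,y)u,
\]
where $Q$ has block rows $\E_{\D_i(x)}[G_i(y,Z^i)\psi_i(x,Z^i)^\top]$. By sensitivity, $Q$ is Lipschitz on the compact set $\Theta^2$. By the choice of the $\chi_j$,
\begin{equation}\label{eq:Q}
Q(\theta_{j-1},\theta_j)=C_jA_j^\top.
\end{equation}

We check that $\D^u\in\mathscr D$ for small $u$. Let $\varphi$ be $1$-Lipschitz and vanish at a fixed point of $\Zcal_i$. By compactness, $\varphi\psi_i$ is Lipschitz in $(x,z)$ with a constant independent of $\varphi$. The same then holds for $x\mapsto\E_{\D_i(x)}[\varphi\psi_i]$, so $\D_i^u$ is $(\epsilon_i+O(\|u\|))$-sensitive. Since $Q$ is Lipschitz, $F^u(x,\cdot)$ is $(\alpha-O(\|u\|))$-strongly monotone. The strict inequality $\kappa<1$ therefore persists. Assumption \ref{a:clt} holds because $G$ and its $y$-derivative are bounded.

\paragraph{Step 2: The target.}
Fix $h$ and put $u=h/\sqrt N$. Lemma \ref{lem:compare} gives
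\[
\|\theta_j^u-\theta_j\|\le\kappa\|\theta_{j-1}^u-\theta_{j-1}\|+O(\|u\|),
\]
so $\theta_j^u-\theta_j=O(\|u\|)$. For large $N$, the point $\theta_j^u$ is thus interior and $F^u(\theta_{j-1}^u,\theta_j^u)=0$. Expand this equation and use \eqref{eq:Q}. The vectors $X_j=\sqrt N(\theta_j^u-\theta_j)$ then satisfy \eqref{eq:rec} with $C_jA_j^\top h$ in place of $\xi_j$. By \eqref{eq:solved},
\begin{equation}\label{eq:shift}
\sqrt N\big(\theta_t^{h/\sqrt N}-\theta_t\big)\to\sum_jA_jC_jA_j^\top h=\Sigma_th.
\end{equation}

\paragraph{Step 3: The likelihood ratio.}
Take a regular algorithm and put $\sigma_{jik}=\psi_i(\hat\theta_{j-1},Z_{j,k}^i)$. The algorithm is the same function of the data under every distribution map. The likelihood ratio of the data under $\D^{h/\sqrt N}$ against $\D$ is therefore $\prod_{j,i,k}(1+h^\top\sigma_{jik}/\sqrt N)$.

Under $\D$, consistency implies that with probability tending to one,
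\[
\sigma_{jik}=\mu_j^iA_j^i\{G_i(\theta_j,Z_{j,k}^i)-F_i(\hat\theta_{j-1},\theta_j)\}\quad\text{for all }j,i,k.
\]
Since $\mu_j^iN_j^i/N\to1$, \eqref{eq:noise} gives
\[
\frac1{\sqrt N}\sum_{j,i,k}\sigma_{jik}=\sum_jA_j\xi_j+o_P(1)\wto\Ncal(0,\Sigma_t).
\]
The $\sigma_{jik}$ are bounded, and $\E_{\D_i(x)}[\psi_i\psi_i^\top]$ is continuous in $x$. Chebyshev's inequality, applied in each round given the past, yields
\[
\frac1N\sum_{j,i,k}\sigma_{jik}\sigma_{jik}^\top\to\sum_jA_jC_jA_j^\top=\Sigma_t\quad\text{in probability}.
\]
Finally, let $T_N=\sqrt N(\hat\theta_t-\theta_t)$. Regularity and \eqref{eq:shift} give $T_N-\Sigma_th\wto\Lcal$ under $\D^{h/\sqrt N}$. Lemma \ref{lem:tilt} with $\Gamma=I$ completes the proof.\qed

\subsection{Nash equilibria}

\subsubsection{Proof of Theorem \ref{thm:nashclt}}

Fix a player, whose index we drop, and a fold $I$. Let $P$ be the law of one observation, let $L$ be the local Lipschitz constant of $g$, and write $g^*=g(\beta^*)$. Then $Pg^*=0$, so Lemma \ref{lem:compare} applied to the pilot's empirical gradient gives $\tilde\beta-\beta^*=O_P(N^{-1/2})$. Since $PL<\infty$, we have $\max_IL=o_P(N)$. Hence, with probability tending to one,
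\[
P_I\|g(\tilde\beta)-g^*\|^2\le\|\tilde\beta-\beta^*\|^2\,(\max_IL)\,P_IL=o_P(1).
\]
Given the other folds, the inequalities of Markov and Chebyshev give
\[
P_I\|\hat s-s\|^2=o_P(1),\qquad(P_I-\tilde P)\hat s=(P_I-P)s+o_P(N^{-1/2}).
\]
By Cauchy--Schwarz and the law of large numbers, $\hat M\to M=\Cov(g^*,s)\Cov(s)^{-1}$ in probability. The gradient of the objective at $\beta^*$ is therefore
\[
(P_I-P)(g^*-Ms)+o_P(N^{-1/2}),
\]
and Lemma \ref{lem:compare} gives $\hat\beta^I-\beta^*=O_P(N^{-1/2})$.

The supremum of $\|g(\beta^*+b)-g^*-\nabla g(\beta^*)b\|/\|b\|$ over $0<\|b\|\le N^{-1/4}$ tends to zero pointwise and is eventually at most $2L$. Its mean thus tends to zero, and Markov's inequality gives
\[
P_I\{g(\hat\beta^I)-g^*\}=H(\hat\beta^I-\beta^*)+o_P(N^{-1/2}).
\]
The gradient of the objective vanishes at $\hat\beta^I$ with probability tending to one. Solving and averaging over folds, we obtain
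\[
\hat\beta-\beta^*=-H^{-1}(P_N-P)(g^*-Ms)+o_P(N^{-1/2}),
\]
where $P_N$ is the empirical measure of all $N$ observations. Stacking the players gives joint normality. If $s=s^*$, then $M$ is the identity and the summands are the $\Psi_i$. These are centred and independent given $\theta$, so the joint covariance is $\Sigma_\beta$.

For the second claim, condition on $\hat\beta$. Lemma \ref{lem:net} and Chebyshev's inequality at $\theta^*$ give
\[
\hat\Phi(\hat\theta_{PO})-\Phi(\hat\beta,\hat\theta_{PO})=O_P(n^{-1/2})+o_P(\|\hat\theta_{PO}-\theta^*\|).
\]
Here $\hat\Phi(\hat\theta_{PO})=0$ with probability tending to one, and $n^{-1/2}=o(N^{-1/2})$. Differentiating $\Phi(\beta,\theta_{PO}^\beta)=0$ gives $J=-(\partial_y\Phi)^{-1}\partial_\beta\Phi$. Expanding $\Phi$ as in \eqref{eq:rec}, we conclude that $\hat\theta_{PO}-\theta^*=J(\hat\beta-\beta^*)+o_P(N^{-1/2})$.\qed

\subsubsection{Proof of Theorem \ref{thm:nashconv}}

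Each $\Psi_i$ is bounded and centred given $\theta$. Tilt $\D_i(\theta)$ by the density $1+u_i^\top\Psi_i$. This preserves the law of $\theta$ and the conditional independence of the players. The density is uniformly $1+O(\|u\|)$, so the integrability and definiteness conditions persist for small $u$.

The tilted target $\beta_i^u$ solves the $\gamma_i$-strongly monotone field $\E g_i(\cdot)+\E[g_i(\cdot)\Psi_i^\top]u_i$. By Lemma \ref{lem:compare}, it lies within $O(\|u\|)$ of $\beta_i^*$, and is thus a zero of this field. Since $\E[g_i(\beta_i^*)\Psi_i^\top]=-H_i\Cov(\Psi_i)$, expansion gives
\[
\beta^u-\beta^*=\Sigma_\beta u+o(\|u\|),\qquad\theta_{PO}^{\beta^u}-\theta^*=J\Sigma_\beta u+o(\|u\|).
\]
Apply Lemma \ref{lem:tilt} with one $\sigma_l$ for each observation and player, equal to $\Psi_i$ in block $i$ and zero elsewhere. Its two limits hold with $\Sigma=\Sigma_\beta$, by the ordinary central limit theorem and law of large numbers. Take $\Gamma$ to be the identity for $\beta^*$, and $\Gamma=J$ for $\theta^*$.\qed

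\section{Examples for Assumption \ref{a:local}}\label{app:ex}

This appendix is not used in the proofs. It shows that no item of Assumption \ref{a:local} can be omitted from Theorem \ref{thm:clt}.

\paragraph{Construction}
Take two players, $\Theta=\R^2$, $\theta_0=0$, $t=2$ and $N_j^i=N$. Write $y=(v,b)$. The data are $Z^1=(\omega,\zeta)$ and $Z^2=\omega'$, with independent coordinates and $\omega,\omega'$ standard normal. For a small constant $c>0$, let
\[
G_1=v-\omega-c\,w(b,\zeta),\qquad G_2=b-\omega',\qquad\ell_i=\tfrac12G_i^2.
\]
When $x$ is deployed, put $\tau=c\min(\|x\|,1)$. Let $\nu_\tau$ place mass $\tau^2/2$ at each of $\pm1/\tau$ and the rest at $0$, with $\nu_0=\delta_0$. Let $\rho\not\equiv0$ be smooth and even, with compact support not containing $0$. Consider three cases:
\begin{enumerate}
\item $\zeta\sim\nu_\tau$ and $w=\zeta\rho(b\zeta)$.
\item $\zeta\sim\nu_\tau$ and $w=\zeta$.
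\item $\zeta=\tau$ and $w=\zeta\rho(b/\zeta)$, with $w(b,0)=0$.
\end{enumerate}

\paragraph{Verifying the other assumptions}
The monotone coupling gives $W_1(\nu_\tau,\nu_{\tau'})\le3|\tau-\tau'|$. In every case $w$ is Lipschitz in $\zeta$, uniformly in $b$. In cases 1 and 2, $F(x,y)=y$ by symmetry. In case 3, $|\partial_bw|\le\sup|\rho'|$. So Assumptions \ref{a:game} and \ref{a:clt} hold for small $c$, and the moments in Assumption \ref{a:clt} are finite under every $\D(x)$.

Moreover, the Lipschitz constants are bounded in cases 2 and 3, and $w(0,\zeta)=0$ in cases 1 and 3. Thus case $k$ satisfies the two items of Assumption \ref{a:local} other than item $k$. In all cases $\sol\equiv0$ and $V_2=C_2=I$, so the covariance formula predicts the limit $\Ncal(0,I)$.

\paragraph{Failure of the limit}
We have $\hat\theta_1\sim\Ncal(0,I/N)$. The second coordinate of $\hat\theta_2$ is $b=\bar\omega'$. The first coordinate, multiplied by $\sqrt N$, is
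\[
\sqrt N\bar\omega+cR_N,\qquad R_N=N^{-1/2}\sum_kw(b,\zeta_k).
\]
The first term is standard normal and independent of $R_N$. The predicted limit would therefore force $R_N\to0$ in probability.

However, $(\sqrt N\tau,\sqrt Nb)$ has a limit law with positive density on $(0,\infty)\times\R$. So for some $\delta\in(0,1)$, the event that $1\le\sqrt N\tau\le2$ and $|\rho(b/\tau)|\ge\delta$ has probability bounded away from zero. In cases 1 and 2 this remains true if we also require exactly one $\zeta_k$ to be nonzero. On these events $|R_N|\ge\delta/2$, so the predicted limit fails.

\paragraph{Verifying the density assumption of \cite{zhz}}
In every case $\int(|\partial_bw|^2+|\partial_b^2w|)\,db\le C(1+|\zeta|^3)$. Also $\E|\zeta|^3\le\E\tau^{-1}<\infty$, because $\hat\theta_1$ has a bounded density on $\R^2$. Two integrations by parts in $b$ bound the characteristic function of $\hat\theta_2$ at $(a_1,a_2)$ by
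\[
C_N\,e^{-a_1^2/(2N)}\,\frac{1+a_1^2}{1+a_2^2}.
\]
This is integrable, so $\hat\theta_2$ has a bounded density, and the argument repeats in later rounds.

\end{document}
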